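**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# Calculating the Cone of Directions of Constancy of a Convex Polynomial in One Step

**Abstract.** A known algorithm finds the $s$-dimensional cone of directions of constancy of a differentiable, faithfully convex function of $p$ variables in at most $p-s+1$ steps. For convex polynomials of degree at most $2k$, this note lowers the bound to $\lfloor (p-s)/b\rfloor+1$ for any positive integer $b$, at the cost of more gradients per step. One step suffices when the gradient is evaluated at $O(p^k)$ fixed points, and no fixed set of smaller order suffices. The optimal orders for function values and for derivatives up to second order are $p^{k+1}$ and $p^{k-1}$. Here $k$ is fixed and evaluations are exact. Without a degree bound, no deterministic method using values and gradients takes fewer steps than the known algorithm in the worst case.

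**Key Words.** Cone of directions of constancy, faithfully convex functions, convex polynomials, gradient, lower bounds.

## 1. Introduction

Let $f:R^n\to R$ be differentiable and *faithfully convex*, i.e., convex, and affine on a segment only if it is affine on the whole line through that segment (Ref. 1). Every convex polynomial has this property. The *cone of directions of constancy* of $f$ at a point consists of the directions along which $f$ is initially constant. It does not depend on the point (e.g., Ref. 2), and so it is the subspace

$$D_f=\{v\in R^n:\partial_vf\equiv0\},\qquad \partial_vf(x)=\nabla f(x)v.$$

This cone appears in optimality conditions that need no constraint qualification (Ref. 2).

Write $\mathcal R$ and $\mathcal N$ for range and null space. Let $A_0$ be an $n\times p$ matrix of rank $p\ge1$, and let $s=\dim(D_f\cap\mathcal R(A_0))$. Wolkowicz (Ref. 3, Theorem 2.1) showed that $D_f\cap\mathcal R(A_0)$ can be found in at most $p-s+1$ steps. Each step evaluates up to $p+1$ gradients, at points that depend on the preceding step. We ask how far the number of steps can be reduced, and at what cost.

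For a polynomial given by its coefficients, the problem is one of linear algebra (Ref. 4; see Ref. 5 for the convex case). For a polynomial given by evaluations, random points suffice (Ref. 6). Fixed sets of points are known for special classes, such as sums of powers of independent linear forms (e.g., Refs. 7–8). For arbitrary polynomials of degree $2k$, a fixed set needs on the order of $p^{2k-1}$ gradients, as many as interpolation does. With fewer, some nonzero form cannot be distinguished from zero. We know of no better earlier bound for convex polynomials.

We show that convexity lowers this exponent from $2k-1$ to exactly $k$. Section 2 gives the algorithm. For convex quartics, it replaces up to $p$ steps by one, and keeps the $O(p^2)$ bound on the total number of gradients. Section 3 contains the main result, a matching lower bound for every fixed set of points and every way of processing the data. Section 4 shows that, if the degree is unrestricted, the step count of Ref. 3 is optimal among deterministic first-order methods. Evaluations and arithmetic are exact throughout.

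## 2. Algorithm

Fix an integer $k\ge1$. For $\nu=0,1,2$, let $T_m^\nu$ be the set of nonnegative integer vectors in $R^m$ with component sum at most $2k-\nu$ and at most $k+1-\nu$ nonzero components. Then

$$|T_m^\nu|=\sum_{j=0}^{k+1-\nu}\binom mj\binom{2k-\nu}{j}\le4^km^{k+1-\nu}.\tag{1}$$

For $k=1$, the set $T_m^1$ consists of the origin and the unit vectors $e_i$, which are the points used in Ref. 3. Points with few nonzero components are familiar from cubature (Ref. 9) and identity testing (e.g., Ref. 10).

By Newton's interpolation formula, a polynomial of degree at most $d$ is determined by its values at the nonnegative integer points with component sum at most $d$. Apply this on each coordinate subspace. It follows that, for a polynomial of degree at most $2k-\nu$, the values on $T_m^\nu$ determine the coefficients of all monomials involving at most $k+1-\nu$ variables.

**Lemma 2.1.** Suppose that $\varphi:R^m\to R$ is a convex polynomial of degree at most $2k$. Then the following are equivalent:

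(a) $v\in D_\varphi$;

(b) $\nabla\varphi(x)v=0$ for all $x\in T_m^1$;

(c) $\nabla\varphi(0)v=0$, and $\nabla^2\varphi(x)v=0$ for all $x\in T_m^2$.

**Proof.** Clearly (a) implies (b) and (c). Put $w=\partial_v^2\varphi\ge0$. Under (b), every monomial of $\partial_v\varphi$ involves at least $k+1$ variables, so every monomial of $w$ involves at least $k$. Under (c), $w$ vanishes on $T_m^2$, and the same conclusion holds.

Since $\deg w\le2k-2$, each monomial of $w$ contains some variable to the first power. Hence the integral of $w$ over $[-1,1]^m$ is zero, and so $w\equiv0$. The Hessian is positive semidefinite, so $\nabla^2\varphi(x)v=0$ for all $x$. Thus $\partial_v\varphi$ is constant, and it vanishes at the origin. $\square$

For any matrix $P$, constancy can be tested on lines through the origin. As in Ref. 3, this gives

$$D_{f\circ P}=\{u:Pu\in D_f\},\qquad PD_{f\circ P}=D_f\cap\mathcal R(P).\tag{2}$$

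Choose an integer $b\ge1$. Let $\xi(\tau)=(1,\tau,\dots,\tau^{m-1})^T$, and let $B_m(\tau)$ be the matrix with columns $\xi(\tau),\xi'(\tau),\dots,\xi^{(b-1)}(\tau)$. These matrices, and the Wronskian argument below, come from the construction of subspace designs (Ref. 11). Put

$$X_m=T_m^1\quad\text{if }m\le b,\qquad X_m=\bigcup_{\tau=1}^{mb}B_m(\tau)T_b^1\quad\text{if }m>b.$$

**Algorithm**

*Initialization.* Start from $P_0=A_0$, with $i=1$.

*$i$th step.* Let $m$ be the number of columns of $P_{i-1}$. Form the matrix $G_i$ with rows

$$\nabla f(P_{i-1}x)P_{i-1},\qquad x\in X_m.$$

Let the columns of $A_i$ be a basis of $\mathcal N(G_i)$, and put $P_i=P_{i-1}A_i$.

*Case (i).* If $b\le\operatorname{rank}G_i<m$, go to step $i+1$.

*Case (ii).* Otherwise, stop.

*Conclusion.* $D_f\cap\mathcal R(A_0)=\mathcal R(P_i)$, read as $\{0\}$ if $P_i$ has no columns.

**Theorem 2.1.** Suppose that $f$ is a convex polynomial of degree at most $2k$.

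(a) The algorithm finds $D_f\cap\mathcal R(A_0)$ in at most $\lfloor(p-s)/b\rfloor+1$ steps, each using at most $4^kpb^{k+1}$ gradients.

(b) For $b=p$, it takes one step and uses at most $4^kp^k$ gradients.

(c) For $\nu=0,1,2$, the derivatives of $f$ of order at most $\nu$ on $A_0T_p^\nu$ determine $D_f\cap\mathcal R(A_0)$.

**Proof.** Suppose that $\mathcal R(P_{i-1})$ contains $D_f\cap\mathcal R(A_0)$, as it does for $i=1$. Put $\varphi=f\circ P_{i-1}$. By (2), $D_\varphi$ has codimension $m-s$. Since $D_\varphi\subset\mathcal N(G_i)$, the supposition also holds for $P_i$. Let us show that

$$\min\{b,m-s\}\le\operatorname{rank}G_i\le m-s.\tag{3}$$

Only the first inequality needs proof. If $m\le b$, it follows from Lemma 2.1. Otherwise, let $\rho=\min\{b,m-s\}$, which we may assume positive. Choose a $\rho\times m$ matrix $L$ of rank $\rho$ that vanishes on $D_\varphi$. The components of $L\xi(\tau)$ are linearly independent polynomials, so their Wronskian is a nonzero polynomial of degree less than $mb$. Hence $LB$ has rank $\rho$ for some $B=B_m(\tau)$ with $\tau\in\{1,\dots,mb\}$.

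By (2), $D_{\varphi\circ B}\subset\mathcal N(LB)$. By Lemma 2.1, the rows $\nabla\varphi(Bx)B$, $x\in T_b^1$, therefore have rank at least $\rho$. They are rows of $G_iB$, which proves (3).

In Case (ii), (3) forces $\operatorname{rank}G_i=m-s$, so the conclusion is correct. In Case (i), the nonnegative integer $m-s$ falls by at least $b$. With (1), this proves (a). If $b=p$, Case (i) cannot occur, which proves (b).

For $\nu=1,2$, part (c) follows from Lemma 2.1 and (2). For $\nu=0$, the data determine the monomials of $f\circ A_0$ involving at most $k+1$ variables. No other monomial contributes to the gradient on $T_p^1$. $\square$

**Example 2.1.** Consider the convex quartic

$$f(x)=(2x_1-x_2-1)^4+(2x_2-x_1-1)^4+5(x_1+x_2)^2+4(x_1+x_2).$$

Its gradients at $0,e_1,e_2$ are $(0,0)$, $(54,-54)$, $(-54,54)$. All three annihilate $(1,1)^T$. The set $T_2^1$ also contains $(1,1)$, where the gradient is $(24,24)$. Thus one step gives $D_f=\{0\}$, although the gradients at the first three points leave a nonzero null space.

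## 3. Number of Points

**Theorem 3.1.** For each $k\ge1$ there is $c_k>0$ with the following property. Suppose that $\nu\ge0$ and that a finite set $X\subset R^p$ satisfies

$$|X|\binom{p+\nu}{\nu}\le c_kp^{k+1}.\tag{4}$$

Then there are convex forms $f_0,f_1$ of degree $2k$ whose derivatives of order at most $\nu$ agree on $X$, while

$$D_{f_0}\ne\{0\},\qquad D_{f_1}=\{0\}.$$

Here a form is a homogeneous polynomial, possibly zero. Since $\binom{p+\nu}{\nu}\le3p^\nu$ for $\nu\le2$, Theorems 2.1 and 3.1 give the following.

**Corollary 3.1.** Let $\nu\in\{0,1,2\}$. Let $N$ be the least size of a set in $R^p$ on which the derivatives of order at most $\nu$ determine $D_f$, for all convex polynomials $f$ of degree at most $2k$. Then

$$(c_k/3)\,p^{k+1-\nu}\le N\le4^kp^{k+1-\nu}.$$

Counting dimensions readily gives a form whose data on $X$ vanish. The difficulty is to add it to a degenerate convex form without losing convexity. We construct an ideal within which one can integrate in almost every direction, and obtain the perturbation by integrating a sum of squares twice. Four lemmas are needed.

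**Lemma 3.1.** Let $q$ be a positive integer, and let $U$ consist of $m>4q$ of the vectors $e_i$. If a set $A$ of integer vectors satisfies $|A|<(m/2-2q)^q/q!$, then

$$|A+U|\ge m|A|/(4q).$$

**Proof.** Suppose not. Form a bipartite graph on disjoint copies of $A$ and $A+U$, joining $a$ to $a+e_i$ by an edge labelled $i$. There are $m|A|$ edges. Repeatedly delete vertices of $A$ of degree less than $m/2$ and vertices of $A+U$ of degree less than $2q$. At most $m|A|/2+2q|A+U|<m|A|$ edges are lost, so a nonempty graph remains.

From a fixed remaining vertex $a\in A$, walk along $2q$ edges with distinct labels. Each move out of $A$ has at least $m/2-2q$ choices, and each move back has at least one. Thus at least $(m/2-2q)^q$ sequences of outward labels occur. The endpoint determines the set of outward labels, since these are the positions where it exceeds $a$. Hence $|A|\ge(m/2-2q)^q/q!$, a contradiction. $\square$

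The *rank* of a polynomial $F(x,v)$, with $x,v\in R^p$, is the rank of its coefficient matrix, whose rows are indexed by monomials in $x$ and columns by monomials in $v$. It equals the dimension of the span of the polynomials $F(\cdot,v)$. It is also the least number of terms in a representation $F=\sum a_i(x)b_i(v)$, so it is subadditive and submultiplicative. Lower bounds on the rank of multiples of $v\cdot x$ go back to Huang's lemma in complex geometry (see Refs. 12–13). We prove the version needed here.

**Lemma 3.2.** There is $\gamma>0$, depending only on $k$, such that

$$\operatorname{rank}\big((v\cdot x)F\big)\ge\gamma p\operatorname{rank}F$$

for every $p$ and every polynomial $F(x,v)$ homogeneous of degree $j\le2k$ in $x$.

**Proof.** Put $G=(v\cdot x)F$. We have $\operatorname{rank}F\le p^j$, and $G\ne0$ if $F\ne0$. So it suffices to treat large $p$.

Choose $j+1$ disjoint blocks of $m=\lfloor p/(j+1)\rfloor$ indices. Every monomial of degree $j$ misses some block. Hence there is a block $\Lambda$ such that setting $x_i=0$ for $i\in\Lambda$ leaves a polynomial $F_0$ of rank

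$$\rho\ge\operatorname{rank}F/(j+1).$$

Let $F_r,G_r$ be the parts of $F,G$ of degree $r$ in the variables $x_i$, $i\in\Lambda$. Put $\sigma_1=\sum_{i\in\Lambda}v_ix_i$ and $\sigma_2=v\cdot x-\sigma_1$. Then $G_r=\sigma_1F_{r-1}+\sigma_2F_r$ and $F_{j+1}=0$. By telescoping,

$$\sigma_1^{j+1}F_0=\sum_{r=1}^{j+1}(-\sigma_2)^{r-1}\sigma_1^{j+1-r}G_r.$$

Each $\sigma_i$ has rank at most $p$, and the matrix of $G_r$ consists of rows of the matrix of $G$. Therefore

$$\operatorname{rank}(\sigma_1^{j+1}F_0)\le(j+1)p^j\operatorname{rank}G.\tag{5}$$

Write $F_0=\sum_{i=1}^\rho a_i(x)b_i(v)$, with both families linearly independent and the $a_i$ free of the variables in $\Lambda$. Let $\alpha$ range over the multi-indices of degree $j+1$ supported on $\Lambda$. The polynomials $x^\alpha a_i$ are independent. So the left side of (5) is the dimension of the span of the $v^\alpha b_i$.

Let $A$ be the set of lexicographically leading exponents of the nonzero members of the span of the $b_i$. Then $|A|=\rho\le p^j$. Put $U=\{e_i:i\in\Lambda\}$. The span of the $v^\alpha b_i$ has dimension at least $|A+U+\dots+U|$, with $j+1$ copies of $U$. The sums with at most $j$ copies have size at most $p^{2j}$. For large $p$, Lemma 3.1 applies to each of them with $q=2j+1$. Hence the left side of (5) is at least $(m/(4q))^{j+1}\rho$, and the lemma follows. $\square$

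For the next two lemmas, let $k\ge2$. The letter $C$ denotes positive constants depending only on $k$. Let $S_j$ be the space of forms of degree $j$ on $R^p$, with the inner product $\langle a,b\rangle=a(\partial)b$. Codimensions are taken in $S_j$, and a product of subspaces means the span of the products.

We use Macaulay's growth theorem (Ref. 14, Theorem 4.2.10) in the following form. If $E\subset S_i$, $i\ge1$, has codimension at most $\binom{a+i-1}{i}$ for an integer $a\ge0$, then $S_{j-i}E$ has codimension at most $\binom{a+j-1}{j}$ for $j\ge i$. Taking $a=\lceil(i!\operatorname{codim}E)^{1/i}\rceil$ gives

$$\operatorname{codim}(S_{j-i}E)\le C(\operatorname{codim}E)^{j/i},\qquad1\le i\le j\le2k.\tag{6}$$

A statement holds for *generic* $v$ if it holds outside the zero set of some nonzero polynomial. For a matrix with entries polynomial in $v$, the rank at generic $v$ equals the rank over the field of rational functions. Consequently, finitely many polynomial vectors lie in its null space for all $v$ and span it for generic $v$. Also, a linear system with polynomial data that is solvable for generic $v$ has a solution rational in $v$.

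For a subspace $E\subset S_{j+1}$, define

$$E'=\{a\in S_j:a\in\partial_vE\text{ for generic }v\}.$$

This is a subspace. By taking a basis, we see that $E'\subset\partial_vE$ for generic $v$.

Call a subspace $E\subset S_k$ *regular* if, for generic $v$ and every $u$,

$$\partial_uQ(v)=0\ \text{ for all }Q\in E\quad\Longrightarrow\quad\partial_uE=\{0\}.\tag{7}$$

The zero subspace is regular, and so is a sum of two regular subspaces. Hence every $E\subset S_k$ has a largest regular subspace $E^\circ$. Both operations $E\mapsto E'$ and $E\mapsto E^\circ$ preserve inclusion.

**Lemma 3.3.** (a) If $E\subset S_{j+1}$ and $j<2k$, then $\operatorname{codim}E'\le(\gamma p)^{-1}\operatorname{codim}E$.

(b) If $E\subset S_k$, then $\operatorname{codim}E^\circ\le C\operatorname{codim}E$.

**Proof.** (a) A form $\mu\in S_j$ is orthogonal to $\partial_vE$ exactly when $(v\cdot x)\mu\in E^\perp$. Choose polynomials $\mu_i(x,v)$ that satisfy this condition for all $v$ and span $(\partial_vE)^\perp$ for generic $v$. Put $F=\sum_iv_1^{id}\mu_i$, where $d$ exceeds their degrees in $v$.

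The summands have no monomial in $v$ in common. So the column space $V$ of $F$ contains every $\mu_i(\cdot,v)$, and hence $V^\perp\subset E'$. By Lemma 3.2,

$$\gamma p\dim V\le\operatorname{rank}\big((v\cdot x)F\big)\le\dim E^\perp.$$

(b) For a subspace $Z\subset R^p$, let $S^Z$ consist of the members of $S_k$ that are constant along $Z$. Put

$$E^Z=E\cap S^Z,\qquad\kappa(Z)=\dim S^Z-\dim E^Z,\qquad\beta=\tfrac12(\gamma p/2)^{k-1}.$$

Choose $Z$ to minimize $\kappa(Z)+\beta\dim Z$. Comparison with $\{0\}$ gives

$$\kappa(Z)+\beta\dim Z\le\operatorname{codim}E.$$

If $\dim Z>p/2$, then $\dim S_k\le p^k\le C\operatorname{codim}E$, and we are done. Otherwise, since

$$\operatorname{codim}E^Z\le\kappa(Z)+p^{k-1}\dim Z\le C\operatorname{codim}E,$$

it suffices to show that $E^Z$ is regular.

Identify $S^Z$ with the forms of degree $k$ on $R^p/Z\cong R^m$, where $m\ge p/2$. If $E^Z$ is not regular, there is a nonzero polynomial map $u:R^m\to R^m$ with $\partial_{u(v)}Q(v)=0$ for all $v$ and all $Q\in E^Z$. Let its values span $Z_1/Z$, of dimension $d\ge1$. For any form $Q$ of degree $k$ on $R^m$,

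$$\big\langle(v\cdot x)^{k-1}(u(v)\cdot x),\,Q\big\rangle=(k-1)!\,\partial_{u(v)}Q(v).$$

So the forms $(v\cdot x)^{k-1}(u(v)\cdot x)$ are orthogonal to $E^Z+S^{Z_1}$. By Lemma 3.2, applied $k-1$ times, their span has dimension at least $(\gamma m)^{k-1}d\ge2\beta d$. Therefore

$$\kappa(Z_1)=\dim(E^Z+S^{Z_1})-\dim E^Z\le\kappa(Z)-2\beta d,$$

which contradicts the choice of $Z$. $\square$

For a homogeneous ideal $I$, write $I_j=I\cap S_j$.

**Lemma 3.4.** There is $c_k>0$ with the following property. Suppose that $I$ is a homogeneous ideal with $\operatorname{codim}I_j\le c_kp^{k+1}$ for $j\le2k$. Then there is a nonzero regular subspace $E\subset S_k$, generating an ideal $J$, such that for generic $v$,

$$J_j\subset\partial_v(I_{j+1}\cap J_{j+1}),\qquad k\le j<2k,\tag{8}$$

$$E\subset S_1\,\partial_vE.\tag{9}$$

**Proof.** For any subspace $E\subset S_k$, let $J$ be the ideal it generates. Starting from $K_{2k}=S_{2k}$, define

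$$W_j=I_j\cap J_j\cap K_j,\qquad K_{j-1}=W_j',\qquad j=2k,\dots,k+1,$$

and put

$$\Phi(E)=(K_k\cap S_1E')^\circ.$$

The map $\Phi$ preserves inclusion. First, let us show that

$$S_1K_j\subset K_{j+1},\qquad k\le j<2k.\tag{10}$$

This is trivial for $j=2k-1$. Suppose that it holds for $j+1$, so that $S_1W_{j+1}\subset W_{j+2}$. Let $a\in K_j$. For generic $v$, we have $a=\partial_vg$ with $g\in W_{j+1}$, and

$$x_ia=\partial_v(x_ig)-v_ig.$$

Here $x_ig\in W_{j+2}$ and $g\in K_{j+1}\subset\partial_vW_{j+2}$. Thus $x_ia\in\partial_vW_{j+2}$ for generic $v$. This proves (10).

Next, let $0<\varepsilon<1/k!$ and $\eta=\varepsilon^{1+1/k}$. Suppose that $\operatorname{codim}I_j\le\eta p^{k+1}$ for $j\le 2k$, and that $\operatorname{codim}E\le\varepsilon p^k$. By (6),

$$\operatorname{codim}(I_j\cap J_j)\le C\eta p^j,\qquad k<j\le2k.$$

Downward induction with Lemma 3.3(a) gives $\operatorname{codim}K_j\le C\eta p^j$ for $k\le j\le2k$. The same lemma gives $\operatorname{codim}E'\le C\varepsilon p^{k-1}$. So, by (6),

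$$\operatorname{codim}(S_1E')\le C\varepsilon^{k/(k-1)}p^k\le C\eta p^k.$$

Lemma 3.3(b) now yields

$$\operatorname{codim}\Phi(E)\le C\varepsilon^{1+1/k}p^k.$$

Fix $\varepsilon$, depending only on $k$, so small that the right side is at most $\varepsilon p^k$. Put $c_k=\eta$.

The decreasing sequence $S_k\supset\Phi(S_k)\supset\Phi^2(S_k)\supset\cdots$ becomes constant at a subspace $E=\Phi(E)$ of codimension at most $\varepsilon p^k$. This subspace is regular, and it is nonzero because $\dim S_k\ge p^k/k!$. The inclusion $E\subset S_1E'$ gives (9). The inclusion $E\subset K_k$ and (10) give $J_j\subset K_j$, and hence (8). $\square$

**Proof of Theorem 3.1.** Let $I_j$ consist of the forms of degree $j$ whose derivatives of order at most $\nu$ vanish on $X$. These spaces make up a homogeneous ideal $I$. By (4), $\operatorname{codim}I_j\le c_kp^{k+1}$.

For $k=1$, take $c_1=1/2$. Then $I_2$ contains a nonzero form $h$. Let $\lambda$ be an eigenvalue of largest modulus of its symmetric matrix, and take $f_1=|x|^2$ and $f_0=|x|^2-h/\lambda$.

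Now let $k\ge2$, and take $c_k,E,J$ from Lemma 3.4.

*Choice of the direction.* For any two members $Q,\tilde Q$ of a fixed basis of $E$, possibly equal,

$$\partial_vQ\,\partial_v\tilde Q=\partial_v(Q\,\partial_v\tilde Q)-Q\,\partial_v^2\tilde Q.$$

The last term lies in $J_{2k-2}$. By (8), the linear system

$$\partial_vg=\partial_vQ\,\partial_v\tilde Q,\qquad g\in J_{2k-1},$$

is solvable for generic $v$. So it has a solution $g_v$ rational in $v$. We differentiate with respect to the parameter, a familiar device in algebraic geometry (e.g., Ref. 15). This gives

$$\frac{\partial g_v}{\partial x_i}=\frac{\partial Q}{\partial x_i}\,\partial_v\tilde Q+\frac{\partial\tilde Q}{\partial x_i}\,\partial_vQ-\partial_v\dot g_i,\qquad\dot g_i=\frac{\partial g_v}{\partial v_i}\in J_{2k-1},\tag{11}$$

where $\partial_v$ still denotes the directional derivative in $x$.

Fix $v$ such that all these rational solutions are defined, (7)–(9) hold, and some member of $E$ is nonzero at $v$. Let $H$ be the ideal generated by $\partial_vE$. By (9), $J\subset H$, and the product rule then gives $\partial_vJ\subset H$. So the right side of (11) lies in $H$. By bilinearity, each $Q\in E$ has some $g_Q\in J_{2k-1}$ with

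$$\partial_vg_Q=(\partial_vQ)^2,\qquad\partial_ug_Q\in H\ \text{ for all }u.\tag{12}$$

Let $Z=\{u:\partial_uE=\{0\}\}$. Euler's identity $\partial_vQ(v)=kQ(v)$ shows that $v\notin Z$. Choose linear coordinates $(t,y,z)$, with $t\in R$, in which $v=(1,0,0)$ and $Z$ is the $z$-space. The variables $y$ or $z$ may be absent. The generators of $J$ and $H$ do not involve $z$. Hence, after setting $z=0$, we may assume that $g_Q$ does not involve $z$ either. Put

$$h_Q(t,y)=\int_0^tg_Q(\tau,y)\,d\tau.$$

*Convexity near the $t$-axis.* By (7), the gradients at $v$ of the members of $E$ fill the $(t,y)$-space. So $E$ has a basis $Q_0,\dots,Q_l$ with $Q_0(v)=1$ and

$$Q_i=t^{k-1}(a_i\cdot y)+(\text{terms of degree at least 2 in }y),\qquad i\ge1,$$

where the vectors $a_i$ span the $y$-space.

A monomial of total degree $2k$ and of degree at most 2 in $y$ is divisible by $t^2$. Its coefficient in $h_{Q_i}$ is therefore determined by $\partial_t^2h_{Q_i}=(\partial_tQ_i)^2$. For $i\ge1$, we get

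$$h_{Q_i}=\frac{(k-1)^2}{(2k-2)(2k-3)}\,t^{2k-2}(a_i\cdot y)^2+(\text{terms of degree at least 3 in }y).$$

Thus the Hessian of $\sum_{i\ge1}h_{Q_i}$ at $(1,0)$ has a positive definite $y$-block and is zero elsewhere. Also, $\partial_t^2h_{Q_0}(1,0)=k^2>0$. For large $L>0$, the form

$$h=h_{Q_0}+L\sum_{i\ge1}h_{Q_i}$$

therefore has a positive definite Hessian in $(t,y)$ at $(\pm1,0)$. The same holds at all points of the unit sphere with $|y|<\delta$, for some $\delta>0$.

*Convexity away from the $t$-axis.* We have

$$w:=\partial_t^2h=(\partial_tQ_0)^2+L\sum_{i\ge1}(\partial_tQ_i)^2.$$

By (12), the components of $\nabla_y\partial_th$ are polynomial combinations of the $\partial_tQ_i$. So there is a constant $K$ such that, on the unit sphere,

$$|\nabla_y\partial_th|\le K\sqrt w,\qquad\|\nabla_y^2h\|\le K.$$

There, the second derivative of $h$ in a direction $(\sigma,u)$ is at least

$$w\sigma^2-2K\sqrt w\,|\sigma||u|-K|u|^2\ge-(K^2+K)|u|^2.$$

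Where $|y|\ge\delta$, the second derivative of the convex form $|y|^{2k}$ in that direction is at least $2k\delta^{2k-2}|u|^2$. Combining the two regions and using homogeneity, we conclude that $h+M|y|^{2k}$ is convex for large $M$.

*The two forms.* Since $\partial_th\in J_{2k-1}$, (8) gives $\tilde h\in I_{2k}$ with $\partial_t\tilde h=\partial_th$. Thus $\tilde h=h+\psi(y,z)$ for a form $\psi$ of degree $2k$. Put $\omega=(|y|^2+|z|^2)^k$. Its Hessian in $(y,z)$ is positive definite on the unit sphere, so we can enlarge $M$ until $\psi+M\omega$ is convex. Define

$$f_0=M|y|^{2k}+(M+1)\omega,$$

$$f_1=f_0+\tilde h=(h+M|y|^{2k})+(\psi+M\omega)+\omega.$$

Both forms are convex. Their data on $X$ agree because $\tilde h\in I_{2k}$, and clearly $v\in D_{f_0}$.

A convex form of degree at least 2 is nonnegative, so $f_1\ge\omega$. Moreover, $f_1(v)=k^2/(2k(2k-1))>0$. Hence $f_1$ vanishes only at the origin, and $D_{f_1}=\{0\}$. $\square$

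## 4. Number of Steps

We now drop the degree bound. A *method* is a deterministic procedure that, at each step, names a finite set of points and receives the values and gradients of $f$ there. The set may have any size and may depend on all earlier answers. The algorithm of Ref. 3 is such a method, and it takes at most $\min\{p-s+1,p\}$ steps.

**Lemma 4.1.** Suppose that $\varphi(y)$ is a strongly convex polynomial, and that finitely many points $(y^i,t_i)$ are given, with $t_i\in R$ and the $y^i$ distinct. Then some strongly convex polynomial in $(y,t)$ has the same values and gradients at these points as $(y,t)\mapsto\varphi(y)$.

**Proof.** Let $\omega=(1+|y|^2+t^2)^d$. By interpolation, choose a polynomial $\beta(y)$ with $\beta(y^i)=\partial_t\omega(y^i,t_i)$. By Hermite interpolation, choose $\alpha(y)$ so that

$$q=\omega-t\beta(y)-\alpha(y)$$

vanishes with its gradient at the given points. The degrees of $\alpha$ and $\beta$ can be bounded independently of $d$. Take $d\ge1$ so large that $2d>\deg(t\beta+\alpha)$.

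The eigenvalues of $\nabla^2\omega$ are at least $2d(1+|y|^2+t^2)^{d-1}$. So those of $\nabla^2q$ are at least 1 outside some closed ball. Also, $\partial_t^2q\ge2d$ everywhere. On the ball, the second derivative of $\varphi+\varepsilon q$ in the direction with $t$-component $\sigma$ and $y$-component $u$ is at least

$$c|u|^2+\varepsilon\big(2d\sigma^2-K|\sigma||u|-K|u|^2\big),$$

for some $c,K>0$. This is positive definite for small $\varepsilon>0$. Hence $\varphi+\varepsilon q$ is the required polynomial. $\square$

**Theorem 4.1.** Suppose that a method finds $D_f$ for every convex polynomial $f$ on $R^p$, of any degree. Then, for each $s\in\{0,\dots,p\}$, it takes at least $\min\{p-s+1,p\}$ steps on some convex polynomial with $\dim D_f=s$.

**Proof.** At least one step is always needed, which settles $s=p$. For $i=1,\dots,p$, we construct $f_i(x)=\varphi_i(L_ix)$, where $\varphi_i$ is a strongly convex polynomial and $L_i$ is an $i\times p$ matrix of rank $i$. Thus $D_{f_i}=\mathcal N(L_i)$. We require that the method take at least $i$ steps on $f_i$, and that $L_i$ be injective on the set $Y_i$ of points named in those steps.

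For $i=1$, choose a nonzero row $L_1$ injective on $Y_1$, and let $f_1=(L_1x)^2$.

Suppose that $f_i$ has been constructed and that $i<p$. For each row $\lambda$ outside the row space of $L_i$, Lemma 4.1 gives a polynomial $f^\lambda$ that is strongly convex as a function of $(L_ix,\lambda x)$ and has the same data on $Y_i$ as $f_i$. Its cone is smaller than $D_{f_i}$. So the method cannot stop after step $i$ on $f_i$, and it names the same further points for $f_i$ and for every $f^\lambda$. Choose $\lambda$ to be injective on the resulting finite set $Y_{i+1}$. Append it to $L_i$ to form $L_{i+1}$, and put $f_{i+1}=f^\lambda$.

The method thus takes at least $i+1$ steps on $f_i$ for $i<p$, and at least $p$ steps on $f_p$. Take $i=p-s$. $\square$

**Remark 4.1.** Both lower bounds concern deterministic choices of points. Random sampling, as used for polynomials in Ref. 6, works for any differentiable faithfully convex $f$ on $R^p$. Indeed, if $v\notin D_f$, then $\partial_vf$ has at most one zero on each line parallel to $v$, so its zero set has measure zero. Each gradient at a new independent Gaussian point therefore almost surely reduces the common null space, until that space equals $D_f$. Hence $p$ such gradients suffice almost surely for each fixed $f$. By Theorem 3.1, for large $p$, no single choice of $p$ points serves all convex quartics.

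**Remark 4.2.** For fixed degree, Corollary 3.1 determines the optimal order of the number of points in one step. We have not shown that the counts in Theorem 2.1(a) are optimal for intermediate numbers of steps.
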